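# Optimal dimension-free rates of relative value iteration for ergodic risk-sensitive control of Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants and uniformly in the number of states, how many evaluations of the Bellman operator are needed to solve a finite ergodic risk-sensitive control (ERSC) problem. Suppose that the logarithmic Bellman equation has a solution of span at most $D$, and that the twisted chain of one optimal policy reaches a given reference state in expected time at most $H$. For $H\ge2$, $D\ge1$ and small $\varepsilon$, finding the eigenvalue to within $\varepsilon$ takes $\Theta\big(H(D+\log\frac1{H\varepsilon})\big)$ evaluations. The upper bound is attained by a relative value iteration (RVI) algorithm that requires neither irreducibility nor aperiodicity. The lower bound applies to every randomized algorithm that sees the model only through such evaluations. For small $\varepsilon\le e^{-D}/H$, no Gauss-Seidel or adaptive order of single-state updates improves the worst case by more than a constant factor. If the reference state is withheld, the count rises to $\Theta(D/\varepsilon)$. On countable state spaces with finitely many successors per state, under irreducibility and a uniform Lyapunov condition, the algorithm converges geometrically and each cost iterate depends on finitely many states.

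## 1. Introduction

The exponential cost criterion is a standard way to penalize fluctuations in the long-run performance of a controlled Markov chain; see the survey [7]. Given a sensitivity parameter $\delta>0$, the ERSC problem is to minimize
$$\mathcal E_i(U)=\limsup_{t\to\infty}\frac1{\delta t}\log \mathbb E_i^U\Big[e^{\delta\sum_{s<t}c(X_s,U_s)}\Big]$$
over admissible policies $U$. Optimal policies are obtained from a solution of the Bellman equation
$$T(h^*)=h^*+\lambda^*,\qquad T_i(h)=\min_{u}\Big[\delta c(i,u)+\log\sum_jp(i,j,u)e^{h(j)}\Big].\tag{1.1}$$

The classical RVI algorithm iterates $T$ and uses a reference state only to normalize the iterates. Anugu, Pang and Sassone [4], following Bertsekas [5], stop the chain at the reference state and adjust $\lambda$ separately. Their convergence theorem gives a geometric rate for the resulting Jacobi-like and Gauss-Seidel-like algorithms, when the step-sizes are small and every stationary policy is irreducible. Their contraction estimate deteriorates exponentially with the size of the iterates. In their experiments, each of the three algorithms is the fastest on some example.

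This raises several questions. What is the best possible rate? Is the exponential deterioration real? Do Gauss-Seidel updates, or stopping at a reference state, give an advantage that can be proved?

We answer these questions in the worst case over models of all sizes, for algorithms that access the model through $T$. Let $D$ bound the span of $h^*$. Let $H\ge2$ bound the expected time to reach the reference state for the twisted chain of one optimal policy. For $D\ge1$ and small $\varepsilon$, our results are as follows.

1. The number of evaluations of $T$ needed to find $\lambda^*$ to within $\varepsilon$ is of order $H\big(D+\log\frac1{H\varepsilon}\big)$. An RVI algorithm built on the operators of [4] attains it.
2. If $\varepsilon\le e^{-D}/H$, the same number of updates per state is needed when states may be updated one at a time, in any adaptive order.
3. A method that does not use the reference state to choose its evaluations needs order $D/\varepsilon$ of them, even when $H=2$. This includes the classical RVI algorithm. The reference state can therefore give an exponential improvement.
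4. If every control leads to the reference state with probability at least $1/2$, the complexity for large $D$ and $\varepsilon\le e^{-2D}$ is of order $e^D\log(1/\varepsilon)$. So no algorithm of this kind avoids an exponential loss. In the risk-neutral problem, the same condition gives a span contraction with modulus $1/2$.

We also treat countable state spaces, the first open direction listed in [4], for locally finite irreducible models with a uniform Lyapunov function.

The main obstacle to the upper bound is that the linearization of $T$ depends on the current iterate and may mix arbitrarily slowly. We avoid it by approaching $h^*$ from above and $\lambda^*$ from below. On that side, the error in $e^h$ obeys a linear inequality involving a single fixed kernel, however large the error is. For the lower bounds, we hide a chain of controls behind other controls that look at least as good until the preceding link has been found.

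### 1.1. Literature review

RVI originates with White [19]. Its risk-sensitive version was studied in [6, 11] for finite chains, in [9] for countable chains, and in [3] for diffusions. Policy iteration on countable spaces under Lyapunov conditions is treated in [8]. The twisted kernel and the idea of starting from a Lyapunov function are taken from [9].

In the risk-neutral case, Akian, Gaubert, Qu and Saadi [1] obtain the contraction modulus $1-1/H$ when $H$ bounds the hitting times of all policies. Geometric rates under other conditions appear in [15, 21]. For general monotone homogeneous operators, value iteration gives a bound of order $D/\varepsilon$ [2]. Lee and Ryu [14] prove a matching risk-neutral lower bound for methods whose iterates stay in the span of past residuals. Our lower bounds impose no such restriction. We know of no earlier matching bounds for the ERSC problem.

For contractions in the supremum norm, there are query bounds polynomial in the dimension and in $\log(1/\varepsilon)$ [12], and a quasipolynomial time algorithm [18]. Those bounds grow with the number of states, whereas ours do not.

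The general plan of our lower bounds, in which each query uncovers one piece of a hidden structure, comes from oracle complexity in optimization [16, 20].

### 1.2. Organization of the paper

Section 2 presents the algorithm and the main results. Section 3 contains the estimates on the Bellman operators. Sections 4, 5 and 6 prove the upper bounds, the lower bounds and the countable-state result, respectively. Section 7 concludes.

### 1.3. Notation

Inequalities between functions are pointwise, and $\|h\|_{sp}=\max h-\min h$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ involve absolute constants only. For $D>0$ we write $d=\min\{D,1\}$.

## 2. An RVI algorithm and its optimality

### 2.1. ERSC problem

The state space $S$ has $n<\infty$ elements unless stated otherwise, and $o\in S$ is the reference state. The control sets $\mathbb U(i)$ are compact metric spaces, and $c$ and $p$ are continuous in $u$. The operator $T$ is monotone and commutes with the addition of constants.

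Two standard facts follow by iteration. If $T(g)\ge g+a$, then $\delta\mathcal E_i(U)\ge a$ for every admissible $U$. If $T(g)\le g+b$ and the stationary policy $v$ attains the minimum in $T(g)$, then $\delta\mathcal E_i(v)\le b$. In particular, if (1.1) has a solution, the optimal cost is $\lambda^*/\delta$.

Given a solution and a minimizing policy $v^*$, the *twisted kernel* is the stochastic matrix
$$Q(i,j)=e^{\delta c(i,v^*(i))-\lambda^*}\,p(i,j,v^*(i))\,e^{h^*(j)-h^*(i)}.$$
Let $\varphi(i)$ be the expectation of $\tau=\min\{t\ge1:X_t=o\}$ for the chain with kernel $Q$ started at $i$.

**Assumption 2.1.** Equation (1.1) has a solution with $h^*(o)=0$ and $\|h^*\|_{sp}\le D$, and a minimizing policy $v^*$ for which $\max_i\varphi(i)\le H$.

If the chain is irreducible under every stationary policy, then (1.1) has a solution [10, Theorem 3.1]. We call such models *irreducible*. They satisfy Assumption 2.1 for some $H$ and $D$, whichever state is chosen as $o$.

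### 2.2. Design of the RVI algorithm

We use the stopped operator of [4],
$$F_i(h,\lambda)=\min_u\Big[\delta c(i,u)+\log\Big(p(i,o,u)+\sum_{j\ne o}p(i,j,u)e^{h(j)}\Big)\Big]-\lambda .$$
It is computed by evaluating $T$ after setting $h(o)=0$.

A *sweep at* $\lambda$ splits $S$ into blocks and updates them in turn, replacing $h(i)$ by $F_i(h,\lambda)$ for all $i$ in the current block. A single block gives the Jacobi-like update of [4], and singletons give the Gauss-Seidel-like update. The blocks and their order may change between sweeps.

The algorithm maintains an interval $[\lambda^k,\lambda^k+w_k]$ containing $\lambda^*$. It shortens the interval using only the sign of the value at $o$.

**Algorithm 1** (parameters: $D>0$ and an integer $H\ge1$).

1. Set $k=0$, $w_0=d/(5H)$, $t=5H\lceil D\rceil$ and $\lambda^0=\min_iT^t(0)(i)/t$. Obtain $h^0$ from the constant function $D$ by $6H\lceil D\rceil$ Jacobi sweeps at $\lambda^0$.
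2. Obtain $g$ from $h^k$ by $16H$ sweeps at $\lambda^k+\frac23w_k$. Set $\lambda^{k+1}=\lambda^k$ if $g(o)<0$, and $\lambda^{k+1}=\lambda^k+\frac13w_k$ otherwise. Set $w_{k+1}=\frac23w_k$.
3. Obtain $h^{k+1}$ from $h^k$ by $H$ sweeps at $\lambda^{k+1}$.
4. Increase $k$ by one and return to Step 2.

### 2.3. Main results

Define
$$\Psi(H,D,\varepsilon)=\begin{cases}H\Big(\max\{D,1\}+\log\dfrac d{H\varepsilon}\Big),&\varepsilon\le d/H,\\[2mm] D/\varepsilon,&\varepsilon\ge d/H.\end{cases}$$
This function is nondecreasing in $H$, and it at most doubles when $H$ doubles.

**Theorem 2.1.** *Let Assumption 2.1 hold.*

*(i) If $H$ is an integer, the iterates of Algorithm 1 satisfy*
$$0\le\lambda^*-\lambda^k\le\frac d{5H}\Big(\frac23\Big)^k,\qquad 0\le h^k-h^*\le d\Big(\frac23\Big)^k .$$

*(ii) Let $0<\varepsilon\le d$. With $O(\Psi(H,D,\varepsilon))$ evaluations of $T$, one can compute numbers $a\le\lambda^*\le b$ with $b-a\le\varepsilon$, and a stationary policy $v$ with $\delta\mathcal E_i(v)\le b$ for all $i$. The procedure is deterministic. It needs $o$ and $D$, but not $H$.*

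We next specify what a competing algorithm may do. A *local evaluation* at $(i,h)$ returns $T_i(h)$, together with the cost and transition probabilities of a minimizing control. An *evaluation* at $h$ returns this information for all $i$.

An algorithm knows $S$, $o$, $\delta$, $H$, $D$ and $\varepsilon$, and learns about the model only through its queries. It may adapt, randomize and compute without restriction. On every model satisfying Assumption 2.1, it must output $\lambda^*$ to within $\varepsilon$ with probability at least $2/3$. We consider three quantities:

- $\mathcal N$ is the least $t$ such that $t$ evaluations suffice for every $n$.
- $\mathcal N_{\rm loc}$ is the least $t$ such that $tn$ local evaluations suffice for every $n$.
- $\mathcal N_{\rm blind}$ is defined like $\mathcal N$, except that $o$ is disclosed only after the last evaluation.

**Theorem 2.2.** *Let $H\ge2$, $D>0$ and $0<\varepsilon\le d/20000$. Then:*

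*(i) $\mathcal N\asymp\Psi(H,D,\varepsilon)$.*

*(ii) $\Psi(H,d,\varepsilon)\lesssim\mathcal N_{\rm loc}\lesssim\Psi(H,D,\varepsilon)$. These bounds have the same order if $D\le1$ or $\varepsilon\le e^{-D}/H$.*

*(iii) $\mathcal N_{\rm blind}\asymp D/\varepsilon$.*

*The lower bounds hold already for irreducible models with finite control sets and with $n$ polynomial in $\max\{D,1\}/\varepsilon$.*

**Corollary 2.1.** *Let $D\ge5$ and $0<\varepsilon\le e^{-2D}$. Consider the models for which (1.1) has a solution of span at most $D$ and $p(i,o,u)\ge\frac12$ for all $i$ and $u$. For this class, both $\mathcal N$ and $\mathcal N_{\rm loc}$ are of order $e^D\log(1/\varepsilon)$.*

**Remark 2.1.** Started from a constant, the classical RVI algorithm evaluates $T$ at the points $T^k(0)$, up to additive constants. It can therefore be run without knowing $o$ and normalized afterwards, so Theorem 2.2(iii) applies to it. The same holds for its damped and anchored versions.

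**Remark 2.2.** We have $Q(i,j)\ge e^{-D}p(i,j,v^*(i))$. Suppose that, under $v^*$, every state leads to $o$ in at most $l$ transitions, each of probability at least $\eta$. Then one may take $H=l(e^D/\eta)^l$. This is the type of quantity that governs the estimates of [4], but the true $H$ can be much smaller.

**Theorem 2.3.** *Let $S$ be countable and $c\ge0$. Suppose that the model is irreducible and that each state has finitely many possible successors. Suppose also that there are $\mathcal V\ge1$, $\kappa\in(0,1)$ and a finite set $S_0\ni o$ with*
$$e^{\delta c(i,u)}\sum_jp(i,j,u)\mathcal V(j)\le\kappa\mathcal V(i),\qquad i\notin S_0,\ u\in\mathbb U(i).\tag{2.1}$$
*Then (1.1) has a solution with $h^*(o)=0$ for which $\lambda^*/\delta$ is the optimal cost.*

*Run Algorithm 1 with Jacobi sweeps and the following first step. Set $g_0=\log(H\mathcal V)$, $w_0=1/(5H)$ and $\lambda^0=T^{H^2}(g_0)(o)/H^2-w_0$, and obtain $h^0$ from $g_0$ by $H$ sweeps at $\lambda^0$. There is a constant $C$, depending on the model, such that for all sufficiently large $H$,*
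$$0\le\lambda^*-\lambda^k\le w_0(2/3)^k,\qquad 0\le e^{h^k}-e^{h^*}\le C(2/3)^k\,\mathcal V .$$
*The iterate $\lambda^k$ depends only on the states within $H^2+17Hk$ transitions of $o$.*

For such a model on $\mathbb Z_+^\nu$ with bounded jumps, accuracy $\varepsilon$ thus costs at most a model-dependent multiple of $\log^{\nu+1}(1/\varepsilon)$ local evaluations.

## 3. Properties of the risk-sensitive Bellman operators

### 3.1. One-sided estimates for a sweep

Let $Q_0$ be $Q$ with its column $o$ set to zero. We measure the error of a function $h$ by $y=e^{h-h^*}-1$. In this subsection $S$ may be countable, and $W\ge1$ is any function satisfying
$$Q_0W\le W-\max\{1,W/H\}.\tag{3.1}$$
Under Assumption 2.1 we can take $W=\varphi$, since $\varphi=1+Q_0\varphi$ and $\varphi\le H$.

**Lemma 3.1.** *Let $H\geq 1$ and $0<w\le1/(5H)$, and consider a sweep at $\lambda$.*

*(a) If $\lambda\le\lambda^*$, the sweep preserves the inequality $h\ge h^*$.*

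*(b) If $\lambda\ge\lambda^*-w$ and $y\le sW$ with $s\ge5w$, then after the sweep $y\le(1-\frac1{2H})sW$. Hence, after $t$ sweeps, $y\le\max\{e^{-t/(2H)}s,5w\}\,W$.*

*(c) If $\lambda\ge\lambda^*+w/3$ and $y\le sW$ with $s\ge0$, then after the sweep $y<sQ_0W-\frac5{16}w$.*

*Proof.* Part (a) follows from monotonicity and $F(h^*,\lambda^*)=h^*$.

Using the control $v^*(i)$ in $F_i$ shows that the updated error at $i$ satisfies
$$1+y'(i)\le e^{\lambda^*-\lambda}\big(1+Q_0y(i)\big).\tag{3.2}$$

For (b), let $\beta=e^w-1$ and $G=\max\{1,W/H\}$. Then $\beta\le\frac54w\le\min\{\frac s4,\frac1{4H}\}$, so both $\beta$ and $\beta sW$ are at most $sG/4$. Therefore
$$y'\le\beta+(1+\beta)sQ_0W\le sW-\tfrac12sG\le\big(1-\tfrac1{2H}\big)sW.\tag{3.3}$$

For (c), note that $1-e^{-w/3}>\frac5{16}w$ because $w\le\frac15$. The claim then follows from (3.2).

In both cases the updated entries are still at most $sW$. The same estimates therefore apply to every later block of the sweep. ∎

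### 3.2. Certificates

The bounds in the next lemma go back to Odoni [17], and the construction of $\bar g$ appears in [13].

**Lemma 3.2.** *Let $S$ be finite and $\|g-h^*\|_{sp}\le E$. Let $a$ and $b$ be the minimum and maximum of $(T^t(g)-g)/t$. Then*
$$\lambda^*-E/t\le a\le\lambda^*\le b\le\lambda^*+E/t .$$
*Moreover, $\bar g=\min_{0\le s<t}\big(T^s(g)-sb\big)$ satisfies $T(\bar g)\le\bar g+b$.*

*Proof.* With $f=g-h^*$, monotonicity gives
$$\min f-f\le T^t(g)-g-t\lambda^*\le\max f-f .$$
This proves the outer inequalities. Evaluating at a maximizer and a minimizer of $f$ proves the inner ones. Finally, since $T^t(g)-tb\le g$,
$$T(\bar g)\le b+\min_{1\le s\le t}\big(T^s(g)-sb\big)\le b+\bar g.\qquad∎$$

## 4. Proof of Theorem 2.1

We show by induction that
$$\lambda^k\le\lambda^*\le\lambda^k+w_k,\qquad 0\le e^{h^k-h^*}-1\le5w_kW,\tag{4.1}$$
with $W=\varphi$. This implies part (i), since $\varphi\le H$ and $x\le e^x-1$.

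### 4.1. Initialization

Let $L=\lceil D\rceil$. Lemma 3.2 with $g=0$ gives $0\le\lambda^*-\lambda^0\le D/(5HL)\le w_0$.

Let $y_t$ be the error after $t$ Jacobi sweeps from the constant $D$. Since $|h^*|\le D$, we have $0\le y_0\le e^{2D}-1\le de^{2L}$. Lemma 3.1(a) gives $y_t\ge0$. Induction on $t$, using (3.2) and the computation (3.3) with $s=5w_0$, gives
$$y_t\le5w_0\varphi+de^{2L}e^{tw_0}Q_0^t1 .$$

The function $Q_0^H1$ is the probability that $\tau>H$, so it is at most $\varphi/H$. Also $Q_0\varphi\le e^{-1/H}\varphi$. Hence $Q_0^t1\le e^{1-t/H}\varphi/H$ for $t\ge H$. At $t=4HL$ we obtain
$$y_t\le5w_0\varphi+e^{1-6L/5}\,\frac dH\varphi\le10w_0\varphi .$$
By Lemma 3.1(b), the remaining $2HL$ sweeps reduce this to $5w_0\varphi$. Thus (4.1) holds for $k=0$.

### 4.2. The induction step

Assume (4.1), and let $\mu=\lambda^k+\frac23w_k$. The function $g$ of Step 2 has two properties:
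$$\mu\le\lambda^*\ \Longrightarrow\ g(o)\ge0,\qquad \mu\ge\lambda^*+\tfrac13w_k\ \Longrightarrow\ g(o)<0.\tag{4.2}$$
The first is Lemma 3.1(a). For the second, Lemma 3.1(c) shows that a sweep turns $y\le s\varphi$, with $s\ge0$, into $y<\big(s-\frac{5w_k}{16H}\big)\varphi$. Starting from $s=5w_k$, we reach $y<0$ after $16H$ sweeps.

By (4.2), if $g(o)<0$ then $\lambda^*<\lambda^k+\frac23w_k$, and otherwise $\lambda^*>\lambda^k+\frac13w_k$. In either case, $\lambda^{k+1}\le\lambda^*\le\lambda^{k+1}+w_{k+1}$.

Now apply Lemma 3.1(a) and (b) to Step 3, with $w=w_{k+1}$ and $s=5w_k$. Since $e^{-1/2}<\frac23$, this gives (4.1) for $k+1$.

### 4.3. Completing the proof

For (ii), try $H'=1,2,4,\dots$ as long as $H'\le d/\varepsilon$. In each attempt, run Algorithm 1 with parameter $H'$ and Jacobi sweeps up to
$$k=\big\lceil\log_{3/2}\big(2d/(H'\varepsilon)\big)\big\rceil .$$
Then apply Lemma 3.2 with $g=h^k$ and $t=H'$, and stop if $b-a\le\varepsilon$. The interval $[a,b]$ contains $\lambda^*$ whatever $H'$ is. By part (i), any attempt with $H'\ge H$ succeeds.

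An attempt costs $O(\Psi(H',D,\varepsilon))$ evaluations. Since $\Psi(2^{-j}H',D,\varepsilon)\le2^{-j}(1+j)\Psi(H',D,\varepsilon)$, the total is of the order of the last attempt, for which $H'<2H$.

If all attempts fail, then $H>d/(2\varepsilon)$, and so $\Psi(H,D,\varepsilon)\ge D/(2\varepsilon)$. In that case apply Lemma 3.2 with $g=0$ and $t=\lceil2D/\varepsilon\rceil$.

One further evaluation, at $\bar g$, gives the policy $v$. ∎

## 5. Proofs of Theorem 2.2 and Corollary 2.1

The upper bounds in Theorem 2.2(i) and (ii) follow from Theorem 2.1. The upper bound in (iii) follows from Lemma 3.2 with $g=0$. It remains to prove the lower bounds.

We describe a control by its vector of *weights* $M=e^{\delta c(i,u)}p(i,\cdot,u)$. Every nonzero nonnegative vector arises in this way. With $V=e^h$, equation (1.1) reads $e^{\lambda^*}V(i)=\min_MM\cdot V$. Controls are listed in a fixed order, and a query returns the first minimizer. Costs can be made nonnegative by adding a common constant.

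Each proof constructs a random pair of models, indexed by $\sigma\in\{0,1\}$. They have the same reference state, and their eigenvalues differ by more than $2\varepsilon$. We run an algorithm on both with the same internal randomness. If it receives the same answers with probability greater than $2/3$, its two success probabilities sum to less than $4/3$. It therefore fails the requirement on some model. To bound the probability, we compare both runs with a run against a *reduced oracle* that does not depend on $\sigma$.

Set
$$K=\min\Big\{H,\frac d{10^4\varepsilon}\Big\}\ge2,\qquad\Lambda=\log\frac d{K\varepsilon}\ge\log10^4 .$$
Checking the two possible values of $K$ shows that
$$K(D+\Lambda)\asymp\Psi(H,D,\varepsilon),\qquad K\Lambda\asymp\Psi(H,d,\varepsilon).\tag{5.1}$$

### 5.1. Full evaluations

**The models.** Put
$$r=1-\frac1K,\qquad\alpha=\frac1{8K},\qquad\vartheta=40K\varepsilon\le\frac d{250},\qquad E_\ell=1+\vartheta r^{-2(\ell-1)} .$$
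Let $k$ be the largest integer with $E_k\le e^{D/2}$. Since $e^{D/2}-1\ge\frac d2e^{D/4}$ and $r^{-2}\le e^{4/K}$,
$$k\ge\frac K4\Big(\frac D4+\Lambda-\log80\Big)\ge\frac K{16}(D+\Lambda).\tag{5.2}$$

Besides $o$, there are $k$ layers of $10k^2$ states each. In each layer $\ell$, one state $m_\ell$ is *marked*, independently and uniformly at random. The controls are as follows.

- Each state in layer $\ell$ has an *exit*, with weight $E_\ell$ on $o$. The exit of $m_k$ has weight $1$ instead.
- For $\ell<k$, each state in layer $\ell$ has a *link* to each unmarked state $j$ of layer $\ell+1$, with weight $1-r$ on $o$ and $r$ on $j$. The state $m_\ell$ also has a link to $m_{\ell+1}$.
- The state $o$ has a control for each unmarked $j$ in layer $1$, and also for $j=m_1$ if $\sigma=0$. It has weight $1-\alpha$ on $o$, weight $\alpha$ on $j$, and an additional weight $\eta=\alpha\vartheta/(4nE_k)$ on every state.

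Exits are listed first, and the other controls in the order of $j$. Both models are irreducible.

**The solutions.** Fix $z\in[1-\frac\vartheta{4K},1]$. Set $V_z(o)=1$ and define $V_z(i)=z\min_MM\cdot V_z$ on the layers by backward recursion.

At unmarked states the exit is optimal, so $V_z=zE_\ell$ there. This follows by induction from
$$1-r+rzE_{\ell+1}-E_\ell=(E_\ell-1)\Big(\frac zr-1\Big)-r(1-z)\ge\frac{3\vartheta}{4K}-\frac\vartheta{4K}>0 .$$
At marked states, $V_z(m_k)=z$ and $V_z(m_\ell)=z\big(1-r+rV_z(m_{\ell+1})\big)\le z$. Another induction gives $1-V_z(m_\ell)\le K(1-z)\le\vartheta/4$.

The Bellman equation at $o$, with $z=e^{-\lambda^*}$, is
$$\frac1z=1-\alpha+\alpha\min_jV_z(j)+\eta\sum_iV_z(i),\tag{5.3}$$
where $j$ ranges over the permitted states of layer $1$. The right side is continuous in $z$, exceeds $1$ at $z=1$, and is at most $1+\frac54\alpha\vartheta$. The left side is at least $1+2\alpha\vartheta$ at the left endpoint. So (5.3) has a root in the interval.

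The resulting solution takes values in $[1-\vartheta/4,e^{D/2}]$, so $\|h^*\|_{sp}\le D$. Its twisted chain jumps to $o$ with probability at least $1/K$ from every state. Indeed, this probability is $1$ for an exit, at least $1-r$ for a marked link, and at least $z(1-\alpha)\ge\frac12$ at $o$. Hence Assumption 2.1 holds.

By (5.3), $e^{\lambda^*}\le1+\frac14\alpha\vartheta$ when $\sigma=0$. When $\sigma=1$, we have $zE_1\ge1+\frac34\vartheta$, so $e^{\lambda^*}\ge1+\frac34\alpha\vartheta$. The eigenvalues thus differ by more than $\frac25\alpha\vartheta=2\varepsilon$.

**The queries.** Call the $q$-th query *good* if, in each layer $\ell\le k-q+1$, its first minimizing state is unmarked.

The reduced oracle answers the $q$-th query truthfully on the layers $\ell\ge k-q+1$. At $o$ and on the other layers, it answers as if all links were permitted. This answer depends only on $m_{k-q+1},\dots,m_k$. If $q\le k$ and the query is good, it is the true answer in both models.

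Against the reduced oracle, the $q$-th query is independent of $m_1,\dots,m_{k-q+1}$. It therefore fails to be good with probability at most $k/(10k^2)$. So the first $k$ answers agree with probability at least $9/10$, and $\mathcal N>k$. By (5.1) and (5.2), this proves (i).

### 5.2. Local evaluations

**The models.** Now put
$$r=e^{-2/K}<1-\frac1K,\qquad k=\Big\lfloor\frac{K\Lambda}4\Big\rfloor,\qquad s=\Big\lceil\frac{2(k+1)}\varepsilon\Big\rceil,\qquad N=20(k+1+s)^3 .$$
The state space consists of $o$ and a pool of $N$ states.

For a nonempty subset $A$ of the pool, define the control $M_A$ as follows. It has weight $1/K$ on $o$, total weight $r$ spread evenly over $A$, and total weight $1-1/K-r$ spread evenly over the pool. Every state, including $o$, has all the controls $M_A$ with $|A|=s$. These *standard* controls are listed first.

There are also distinct hidden pool states $m_0,\dots,m_k,b_1,\dots,b_s$, with the following extra controls.

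- The state $m_0$ has an exit, with weight $1-d/2$ on $o$.
- For $\ell\ge1$, the state $m_\ell$ has the link $M_{\{m_{\ell-1}\}}$.
- If $\sigma=1$, each $b_j$ has the link $M_{\{m_k\}}$.

Both models are irreducible, so each has a solution $V$ with $V(o)=1$.

**The solutions.** Every state has all the controls of $o$. Hence $V\le1$, with equality at states that have no extra control. The weights at $o$ sum to one, so $\lambda^*\le0$. It follows that $Q(i,o)\ge1/K$ for every $i$.

Let $x=1-V$, and consider a state where $x$ is largest. If its minimizing control is the exit, then $\max x\le d/2$. Otherwise $\max x\le(1-1/K)\max x$, so $x=0$. Thus $1-d/2\le V\le1$, and Assumption 2.1 holds with span at most $d$.

If $\sigma=0$, then $x$ vanishes outside $k+1$ states. So $e^{\lambda^*}\ge1-(k+1)/s$, and $\lambda^*\ge-\varepsilon$.

If $\sigma=1$, let $\theta=1-e^{\lambda^*}$. Every control $M$ at $i$ satisfies $M\cdot V\ge e^{\lambda^*}V(i)\ge1-x(i)-\theta$. Apply this to the extra controls, and to $M_{\{b_1,\dots,b_s\}}$ at $o$. We get
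$$x(m_0)\ge\tfrac d2-\theta,\quad x(m_\ell)\ge rx(m_{\ell-1})-\theta,\quad x(b_j)\ge rx(m_k)-\theta,\quad 0\ge r\min_jx(b_j)-\theta .$$
These combine to give $r^{k+2}d/2\le\theta/(1-r)\le K\theta$. Therefore
$$-\lambda^*\ge\theta\ge\tfrac12\varepsilon e^{\Lambda/2-2}>6\varepsilon .$$

**The queries.** Draw the hidden states independently and uniformly from the pool. They are distinct with probability at least $39/40$, and we condition on this at the end.

For a query $(i,h)$, let $A(h)$ consist of $s$ pool states with the smallest values of $h$. A link to a state outside $A(h)$ is no better than the standard control $M_{A(h)}$, so it does not affect the answer.

The reduced oracle works in phases $\ell=0,\dots,k$. Phase $\ell$ ends when the state $m_\ell$ is queried, or after $N/20$ queries. During this phase the oracle uses the standard controls and the extra controls of $m_0,\dots,m_\ell$. We run it for at most $t=\lfloor(k+1)N/40\rfloor$ queries.

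Condition on the history before a query in phase $\ell$, and on $m_0,\dots,m_{\ell-1}$. Then $m_\ell$ is uniform on the pool states not yet queried in this phase, of which there are at least $N/2$. The later hidden states are independent and uniform.

A true answer can differ from the reduced one only if $i$ is a later hidden state and the target of its link lies in $A(h)$. This has probability at most $2s(k+s)/N^2$. The sum over $t$ queries is at most $1/400$.

A phase ends in fewer than $N/20$ queries with probability at most $1/20$. If all phases end within $t$ queries, at least half of them must end early. By Markov's inequality, this has probability at most $1/10$.

Given that the hidden states are distinct, the first $t$ answers therefore agree with probability greater than $2/3$. Hence $\mathcal N_{\rm loc}\gtrsim k\gtrsim K\Lambda$, and (5.1) gives the lower bound in (ii). The last assertion of (ii) is immediate from the definition of $\Psi$.

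### 5.3. A withheld reference state

**The models.** Put $\gamma=5\varepsilon$ and $k=\lfloor D/\gamma\rfloor-1\ge D/(10\varepsilon)$. Let
$$R=\lceil4k/\gamma\rceil+k,\qquad s=\lceil40kR\log(20k^2)\rceil,\qquad m=20kRs,\qquad r_j=(R-k+j)s .$$
Then $\zeta=\log(r_k/r_0)\le\gamma/4$.

Partition $km+1$ states uniformly at random into sets $B_1,\dots,B_k$ of size $m$ and a singleton $B_{k+1}=\{o\}$. Define $a_{ij}=-\gamma$ for $j<i$ and $a_{ij}=(j-i)\gamma$ for $j\ge i$. The one exception is $a_{k+1,k+1}=-\xi$, where $\xi=\gamma/(1+\sigma)$.

A state in $B_i$ has the following controls, listed in order of increasing $j$.

- For each $j\le k$ and each $A\subset B_j$ with $|A|=r_j$, there is a control with weight $e^{a_{ij}}/r_0$ on every state of $A$. For fixed $j$, the sets $A$ are ordered lexicographically.
- For $j=k+1$, there is a *direct* control with weight $e^{a_{i,k+1}+\zeta}$ on $o$.

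Thus $\min_MM\cdot V=\min_je^{a_{ij}}\phi_j(V)$. Here $r_0\phi_j(V)$ is the sum of the $r_j$ smallest values of $V$ on $B_j$ when $j\le k$, and $\phi_{k+1}(V)=e^\zeta V(o)$.

To make the models irreducible, redistribute a fraction $\eta$ of the weight of each control evenly over $S$. This replaces $V$ in the formula above by $\tilde V=(1-\eta)V+\frac\eta n\sum_xV(x)$.

**The solutions.** Let $h^*(o)=0$ and $h^*=(k+1-i)\gamma+\xi$ on $B_i$ for $i\le k$. Its span is at most $(k+1)\gamma\le D$. Put $V=e^{h^*}$.

First suppose that $\eta=0$. At a state $x$, the direct control gives
$$\log(M\cdot V)=h^*(x)-\xi+\zeta\le h^*(x)-\gamma/4,$$
while every other control gives at least $h^*(x)$. The direct control therefore remains optimal for small $\eta>0$. So $h^*$ solves (1.1), with $\lambda^*=-\xi+\zeta+\log\tilde V(o)$.

Fix $\eta>0$, independently of the partition, so small that also $Q(x,o)\ge\frac12$ for all $x$ and the two eigenvalues differ by more than $2\varepsilon$. This is possible because their difference tends to $\gamma/2$ as $\eta\to0$. Assumption 2.1 then holds with $H=2$.

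**The queries.** Call the $q$-th query $V$, with $q\le k$, *good* if $\phi_q(\tilde V)\le\phi_j(\tilde V)$ for all $j>q$. For every $i$ and every $j>q$ we have $a_{ij}\ge a_{iq}$. So for a good query, the first minimizing control at every state has $j\le q$.

The reduced oracle answers the $q$-th query using only the controls with $j\le q$. Its answer depends only on $B_1,\dots,B_q$, because $a_{ij}=-\gamma$ whenever $i>q\ge j$.

Condition on $B_1,\dots,B_{q-1}$ and on the algorithm's randomness. This fixes the $q$-th query. Sort the states by $\tilde V$, breaking ties by index.

For $q<j\le k$, the sets $B_q$ and $B_j$ are interleaved uniformly at random. By the reflection principle, the probability that $B_j$ is ever ahead of $B_q$ by $s$ elements is
$$\binom{2m}{m+s}\Big/\binom{2m}m\le e^{-s^2/(2m)}\le\frac1{20k^2}.$$
Outside this event, the $\ell$-th element of $B_q$ precedes the $(\ell+s)$-th element of $B_j$ for every $\ell\le r_q$. Since $r_j\ge r_q+s$ and $\tilde V>0$, it follows that $\phi_q\le\phi_j$.

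Also, $o$ precedes the $r_q$-th element of $B_q$ with probability $r_q/(m+1)\le1/(20k)$. Otherwise $\phi_q\le\phi_{k+1}$.

All $k$ queries are thus good with probability at least $9/10$. Disclosing $o$ afterwards does not help, since it is the same in both models. Hence $\mathcal N_{\rm blind}>k$, which proves (iii).

In all three constructions, $n$ is polynomial in $\max\{D,1\}/\varepsilon$. This completes the proof of Theorem 2.2. ∎

### 5.4. Proof of Corollary 2.1

In this class $Q(i,o)\ge e^{-D}/2$, so Theorem 2.1 applies with $H=2e^D$. It gives the upper bound, since $\Psi(2e^D,D,\varepsilon)\le2e^D\log(1/\varepsilon)$.

For the lower bound, take the models of Section 5.2 with $H=e^D$ and $d=1$. Let $\omega(o)=1$ and $\omega=K$ on the pool. Multiply the weight from $i$ to $j$ by $\omega(i)/\omega(j)$. This leaves $\lambda^*$ unchanged and replaces $V$ by $\omega V$, which takes values in $[1,K]\subset[1,e^D]$. Each control now has at least half of its weight on $o$.

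A query to a rescaled model can be simulated by one query to the original model. Therefore
$$\mathcal N\ge\mathcal N_{\rm loc}\gtrsim\Psi(e^D,1,\varepsilon)\ge\tfrac12e^D\log(1/\varepsilon).\qquad∎$$

## 6. Proof of Theorem 2.3

Existence and verification results of this type are known under related hypotheses [8]. We include short proofs for our setting. Write $\tilde TV=\min_MM\cdot V$ for $V\ge0$.

### 6.1. Existence of a solution

For $x\in\mathbb R_+^{S_0}$ and $\lambda\ge0$, consider the equations $V=x$ on $S_0$ and $V=e^{-\lambda}\tilde TV$ off $S_0$. By (2.1), they define a $\kappa$-contraction in the norm $\sup|V|/\mathcal V$. Its nonnegative fixed point $V_{x,\lambda}$ is continuous in $(x,\lambda)$. It satisfies $V_{x,\lambda}\le(\max x)\mathcal V$, and $V_{x,0}\ge\min x$ because $c\ge0$.

Let $\Gamma(x,\lambda)$ be the restriction of $e^{-\lambda}\tilde TV_{x,\lambda}$ to $S_0$, and let $\mu(x,\lambda)$ be the sum of its entries. Choose $\bar\lambda>0$ so that $\mu(x,\bar\lambda)<1$ for every probability vector $x$. By Brouwer's theorem, the map
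$$(x,\lambda)\mapsto\Big(\frac{x+\Gamma}{1+\mu},\ \min\{\bar\lambda,(\lambda+\mu-1)^+\}\Big)$$
has a fixed point with $x$ a probability vector. At that point $\Gamma=\mu x$, and either $\mu=1$, or $\lambda=0$ and $\mu<1$.

In both cases $V=V_{x,\lambda}$ satisfies $\tilde TV\le e^\lambda V$. Its zero set is then closed under a minimizing policy, so it is empty by irreducibility. If $\lambda=0$, then $\Gamma\ge\min x>0$, which forces $\mu\ge1$. Hence $\mu=1$.

After normalization, we have a solution $V^*=e^{h^*}$ with $V^*(o)=1$, $\lambda^*\ge0$ and $V^*\le A\mathcal V$ for some $A\ge1$.

### 6.2. Verification

Let $W_0=A\mathcal V/V^*\ge1$. By (2.1), there is a constant $b$ with $QW_0\le\kappa W_0+b\mathbf 1_{S_0}$. In particular, $Q^tW_0(i)$ is bounded in $t$.

Let $Z_t=\exp\big(\delta\sum_{s<t}c(X_s,U_s)\big)$. Under $v^*$,
$$\mathbb E_iZ_t=e^{t\lambda^*}V^*(i)\,Q^t(1/V^*)(i).$$
Since $1/V^*\le W_0$, this gives $\delta\mathcal E_i(v^*)\le\lambda^*$.

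Under any admissible policy, $u_t=\mathbb E_i[Z_t\mathcal V(X_t)]$ satisfies $u_{t+1}\le\kappa u_t+b'\mathbb E_iZ_t$ for a constant $b'$. Since $Z_t\ge1$ is nondecreasing, $u_t$ is at most a constant multiple of $\mathbb E_iZ_t$. The Bellman equation gives $e^{t\lambda^*}V^*(i)\le Au_t$. Hence $\delta\mathcal E_i(U)\ge\lambda^*$.

### 6.3. Completing the proof

By irreducibility, there are $N$ and $\pi>0$ such that the twisted chain has $\tau\le N$ with probability at least $\pi$ from every state of $S_0$. The function $f=\sum_{t<N}Q_0^t1$ satisfies $f\le N$ and $f-Q_0f=1-Q_0^N1\ge\pi\mathbf 1_{S_0}$. Set
$$W=\frac{W_0+bf/\pi}{1-\kappa},\qquad H_*=\frac{1+bN/\pi}{1-\kappa}.$$
Then $W_0\le W\le H_*W_0$ and $W-Q_0W\ge W_0$. So (3.1), and with it Lemma 3.1, holds with $H_*$ in place of $H$.

Take $H\ge\max\{A,H_*\}$, so that $1\le e^{g_0-h^*}\le HW_0$. Monotonicity, together with the use of $v^*$ at each step, gives
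$$0\le T^t(g_0)(o)-t\lambda^*\le\log\big(HQ^tW_0(o)\big).$$
With $t=H^2$ and $H$ large, this shows that $\lambda^0\le\lambda^*\le\lambda^0+w_0$. By Lemma 3.1(a) and (b), the error of $h^0$ lies between $0$ and $\max\{He^{-H/(2H_*)},5w_0\}W$. For large $H$ this bound equals $5w_0W$, so (4.1) holds for $k=0$.

Suppose next that the sweeps in Step 2 are performed at a value of at least $\lambda^*+w_k/3$. Lemma 3.1(c) gives
$$e^{g(o)}-1<5w_k(1-1/H_*)^{16H}W(o)-\tfrac5{16}w_k .$$
This is negative once $H$ exceeds a threshold that does not depend on $k$. So (4.2) holds, and the rest of Section 4.2 applies unchanged.

The stated bounds follow from (4.1) and $WV^*\le H_*A\mathcal V$. Finally, a Jacobi update at a state reads only its successors, and $\lambda^k$ is determined by values at $o$. Counting the sweeps gives the last assertion. ∎

## 7. Concluding remarks

For algorithms that use Bellman evaluations, the dimension-free complexity of the ERSC problem is determined by the span of $h^*$ and the hitting time of one optimal twisted chain. The stopped operators of [4] attain this complexity when combined with a sign test for $\lambda$. Their worst-case advantage over the classical RVI algorithm comes from the reference state. At high accuracy, the order of the updates affects only the constant.

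Some questions remain. For local evaluations, the bounds of Theorem 2.2(ii) do not match when $D$ is large compared with $1+\log^+\frac1{H\varepsilon}$. We do not know whether an adaptive order of updates can remove the term $HD$. The models of Sections 5.2 and 5.3 have exponentially many controls, and it would be interesting to reduce this number. Finally, our lower bounds do not apply to algorithms that read the whole transition table.
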